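# Which Rankings Cosine Similarities Leave Possible: Exact Structure and Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Nielsen and Grivas showed that the cosine similarities of the unembeddings fix the label combinations of a sigmoid classifier, but not the rankings of a softmax classifier. We determine which rankings they rule out. A ranking is possible for some model with given cosine similarities exactly when one of its top segments is a feasible label combination. For $k$ Gaussian unembeddings in dimension $d$, the fraction of possible rankings passes from 0 to 1 in the window $d=k/2+O(\sqrt k)$, and we find its limit law there. The limit is random and has an atom at 1. It comes from a joint version of Cover's theorem: the dimensions at which different label combinations become feasible converge to a Gaussian field with an explicit covariance. When $d/k\to\alpha<1/2$, we find the exact asymptotics of the expected fraction. The constant is the square of the probability that an explicit random walk stays positive.

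## 1 Introduction

Imagine a language model with the four tokens "north", "east", "south" and "west", whose unembeddings point in the corresponding directions of the plane. We are told their cosine similarities, but not their lengths. We can still be sure that the model never ranks "north" and "south" above the other two tokens, because one of these two logits is at most zero, and one of the other two is at least zero. Such reasoning excludes 8 of the 24 rankings, and each of the remaining 16 occurs for suitable lengths. This paper asks what becomes of the fraction $16/24$ in a large model.

Nielsen and Grivas (2026) proved that cosine similarities determine the feasible label combinations, and gave two models with equal cosine similarities but different feasible rankings. For a *fixed* unembedding matrix, feasible rankings were studied by Cover (1967) and Grivas et al. (2022). Finlayson et al. (2026) show that their fraction is superexponentially small in $d$ when $d\le k/2$, and use them to identify models. For random matrices, the probability that *one* label combination is feasible is classical (Wendel, 1962; Cover, 1965). Its refinements concern a single cone (Amelunxen et al., 2014; Goldstein et al., 2017) or expected functionals of a single random cone (Hug and Schneider, 2022; Godland et al., 2022). Our question requires the joint behaviour of many correlated label combinations. We are not aware of an earlier limit theorem for this.

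We make four contributions:

- For every cosine similarity matrix, we characterise the rankings and probability vectors that **can** occur (Theorem 3.2).
- For Gaussian unembeddings, we find the joint limit law of the dimensions at which label combinations become feasible (Theorem 5.1).
- We deduce the limit law of the fraction of possible rankings near $d=k/2$ (Theorem 5.2).
- For $d/k\to\alpha<1/2$, we find the expected fraction up to a factor $1+o(1)$ (Theorem 5.3).

## 2 The Softmax Classifier and its Patterns

Let $W\in\mathbb R^{k\times d}$ have non-zero rows $w_1,\dots,w_k$, the unembeddings. An embedding $z\in\mathbb R^d$ receives the probabilities $\operatorname{softmax}(Wz)$. A ranking $\pi=(\pi_1,\dots,\pi_k)$ lists the labels in order of decreasing probability.

**Definition 2.1 (Patterns).** The *sign pattern* $\mathcal S(W)$ is the set of $s\in\{\pm1\}^k$ for which some $z$ satisfies $s_i\,w_i\cdot z>0$ for all $i$. The *ranking pattern* $\mathcal R(W)$ is the set of $\pi$ for which some $z$ satisfies $w_{\pi_1}\cdot z>\dots>w_{\pi_k}\cdot z$. The *cosine similarity matrix* $\mathbf C(W)$ has entries $\cos(w_i,w_j)$.

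These are the notions of Nielsen and Grivas (2026). We use their result that $\mathbf C(W')=\mathbf C(W)$ implies $\mathcal S(W')=\mathcal S(W)$.

## 3 Cosine of Unembeddings vs Individual Rankings

**Definition 3.1 (Ranking Envelope and Cuts).** The *ranking envelope* and its relative size are
$$\mathcal E(W)=\bigcup_{W':\ \mathbf C(W')=\mathbf C(W)}\mathcal R(W'),\qquad \rho(W)=\frac{|\mathcal E(W)|}{k!}.$$
For $0\le j\le k$, the $j$th *cut* of $\pi$ is the sign vector $s^{\pi,j}$ that equals $+1$ exactly on $\pi_1,\dots,\pi_j$.

**Theorem 3.2.**

(a) A ranking is in $\mathcal E(W)$ if and only if one of its cuts is in $\mathcal S(W)$.

(b) A probability vector with distinct positive entries equals $\operatorname{softmax}(W'z)$ for some $z$ and some $W'$ with $\mathbf C(W')=\mathbf C(W)$ if and only if its ranking is in $\mathcal E(W)$.

(c) If $k\ge d+2$ and every $d$ rows of $W$ are independent, no ranking belongs to $\mathcal R(W')$ for all $W'$ with $\mathbf C(W')=\mathbf C(W)$.

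*Proof.* If $\pi\in\mathcal R(W')$, perturb an embedding that produces $\pi$ so that no logit vanishes. The signs of the logits form a cut of $\pi$, and this cut lies in $\mathcal S(W')=\mathcal S(W)$.

Conversely, let $\operatorname{sign}(Wz)=s^{\pi,j}$, and let $(p_i)$ be a positive probability vector with ranking $\pi$. Choose $c$ so that the numbers $\log p_i-c$ have signs $s^{\pi,j}$. Multiplying $w_i$ by $(\log p_i-c)/(w_i\cdot z)>0$ preserves the cosines and produces $(p_i)$. This proves (a) and (b).

For (c), take $\pi=(1,\dots,k)$. The middle rows span $\mathbb R^d$, so there is a dependence $\sum a_iw_i=0$ with $a_1=1$ and $a_k=-1$. For large $M$, divide $w_1$ by $M$ and $w_k$ by $M+\sum_{1<i<k}a_i$. The new rows have a dependence $(a_i')$ with total sum zero and positive proper partial sums. Their logits $\ell_i$ satisfy
$$0=\sum_i a_i'\ell_i=\sum_{j<k}(a_1'+\dots+a_j')(\ell_j-\ell_{j+1}),$$
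so they cannot be strictly decreasing. ∎

The cuts of a ranking form a path from $-\mathbf 1$ to $\mathbf 1$ in the hypercube. Thus $\rho(W)$ is the probability that a random monotone path meets the sign pattern.

## 4 The Gaussian Classifier

From now on $W$ has independent standard Gaussian entries. Only the directions of the rows matter, so the results cover all independent, rotation invariant, non-zero unembeddings.

To compare dimensions, let $W_d$ be the first $d$ columns of one $k\times\infty$ Gaussian array. The *critical dimension* of $s\in\{\pm1\}^k$ is
$$D(s)=\min\{d: s\in\mathcal S(W_d)\}.$$
By Wendel (1962) and Cover (1965), $|\mathcal S(W_d)|=2^kp_{k,d}$ almost surely, and
$$\mathbb P(D(s)\le d)=p_{k,d}:=2^{1-k}\sum_{j<d}\binom{k-1}{j}.\tag{1}$$
Hence $D(s)-1$ is binomial with parameters $k-1$ and $1/2$.

## 5 Cosine of Unembeddings vs the Fraction of Rankings

### 5.1 Critical Dimensions Converge to a Gaussian Field

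Formula (1) describes each cut separately. **How do different cuts depend on each other?** For standard normals $X,X'$ with correlation $q$, put
$$\kappa(q)=\mathbb E|XX'|=\tfrac2\pi\big(\sqrt{1-q^2}+q\arcsin q\big).$$
We have $0<\kappa\le1$, and $|\kappa'|<1$ on $(-1,1)$. So for $\theta\in[-1,1]$ the equation $q=\theta\kappa(q)$ has a unique solution $q\in[-1,1]$. With this $q$, define
$$\Gamma(\theta)=\frac{2\theta}{\pi}\Big(q\sqrt{1-q^2}+\arcsin q\Big).\tag{2}$$
The function $\Gamma$ is continuous and even. It is positive except at $\Gamma(0)=0$, and $\Gamma(1)=1$.

**Theorem 5.1.** Fix $n$. For each $k$ let $s^1,\dots,s^n\in\{\pm1\}^k$, and suppose $s^a\cdot s^b/k\to\theta_{ab}$. Then
$$\Big(\frac{2D(s^a)-k}{\sqrt k}\Big)_{a\le n}$$
converges in law to a centered Gaussian vector with covariance matrix $(\Gamma(\theta_{ab}))$.

The proof is in Appendix C. For example, when $k=2d$, two label combinations with overlap $\theta$ are both feasible with limiting probability $\frac14+\frac1{2\pi}\arcsin\Gamma(\theta)$.

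### 5.2 At the Threshold the Fraction has a Random Limit

Let $Y$ and $U$ be independent, continuous, centered Gaussian processes on $[0,1]$ with
$$\mathbb E\,Y_tY_{t'}=\Gamma\big((2t-1)(2t'-1)\big),\qquad \mathbb E\,U_tU_{t'}=\Gamma\big(1-2|t-t'|\big)-\mathbb E\,Y_tY_{t'}.$$
Their existence is part of the next result. The process $Y$ is the fluctuation shared by all rankings, and $U$ is the part specific to one ranking.

**Theorem 5.2.** If $k\to\infty$ and $(2d-k)/\sqrt k\to\tau\in\mathbb R$, then $\rho(W_d)$ converges in law to
$$\rho_\tau=\mathbb P\Big(\min_{0\le t\le1}(Y_t+U_t)\le\tau\ \Big|\ Y\Big).$$
With probability $\Phi(\tau)$ we have $\rho_\tau=1$, where $\Phi$ is the standard normal distribution function. Otherwise $0<\rho_\tau<1$. If $(2d-k)/\sqrt k$ tends to $-\infty$ or $+\infty$, then $\rho(W_d)$ tends in probability to 0 or 1 respectively.

The proof is in Appendix D. In this window, any single model predicts at most a fraction $k^{-k/2+o(k)}$ of the rankings, by Cover's count applied to the $\binom k2$ differences of unembeddings. The models that share its cosine similarities together predict a positive fraction.

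### 5.3 Below the Threshold a Random Walk Gives the Constant

Language models have many more labels than dimensions. Theorem 3.2 bounds $\mathbb E\rho$ by $kp_{k,d}$, since the first and last cuts are feasible together. **By how much does this bound overcount?**

For $0\le\alpha<1/2$ put $r=\alpha/(1-\alpha)$. Let $\Lambda_n$ be a random walk from 0 whose steps are distributed as $\chi_1^2$ with probability $1-\alpha$, and as $-r^2\chi^2_1$ with probability $\alpha$. Its drift is positive.

**Theorem 5.3.** If $k\to\infty$, $d\ge1$ and $d/k\to\alpha\in[0,1/2)$, then
$$\mathbb E\,\rho(W_d)=(\gamma(\alpha)+o(1))\,k\,p_{k,d},\qquad \gamma(\alpha)=\mathbb P(\Lambda_n>0\text{ for all }n\ge1)^2>0.$$

The proof is in Appendix E. It includes a local limit for the sign pattern itself (Lemma E.3).

**Consistency Checks.** The covariance computation in Appendix C does not use the value of the binomial variance, and $\Gamma(1)=1$ recovers it. For $d=1$, direct counting gives $\mathbb E\rho=k2^{1-k}$, in agreement with $\gamma(0)=1$.

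## 6 Discussion and Further Questions

**Random vs Trained Unembeddings.** Theorem 3.2(a) and (b) apply to every model, while the limit laws assume isotropy. Translating the unembeddings into an open half-space preserves all probabilities (Nielsen and Grivas, 2026) and gives $\rho=1$. The envelope is therefore a property of the parametrisation. How large is it for trained models after centering?

**Expected vs Typical Fraction.** Averaging over the levels of the hypercube shows that $\rho(W_d)\ge p_{k,d}$ almost surely. With Markov's inequality, this gives $\log\rho=\log p_{k,d}+O(\log k)$ with high probability. Below the window we have not determined the typical prefactor, which may differ from the expected one. Exact asymptotics also remain open when $\sqrt k\ll k-2d\ll k$.

**Conclusion.** Cosine similarities **can** exclude a ranking, and they do so exactly when they exclude all its cuts. For generic unembeddings with $k\ge d+2$, they **cannot** guarantee one. For random unembeddings, they stop excluding most rankings at two labels per dimension.

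## A Facts about Random Cones

We write $x_-=\max(-x,0)$ and $\hat z=z/|z|$, with $\hat 0$ a fixed unit vector. Constants $C,c>0$ may depend on the fixed parameters $\eta$ and $\alpha$ unless called absolute.

Let $K\subseteq\mathbb R^m$ be a polyhedral cone, $\Pi_K$ the projection onto it, and $\xi$ a standard Gaussian vector. The *statistical dimension* is $\delta=\delta(K)=\mathbb E|\Pi_K\xi|^2$. Let $V$ be the dimension of the face containing $\Pi_K\xi$ in its relative interior. McCoy and Tropp (2014, Theorem 4.8 and Lemma 4.9) give, with absolute constants,
$$\mathbb P(|N-\delta|\ge x)\le C\exp\Big(-\frac{cx^2}{1+\delta+x}\Big)\qquad(x\ge0)\tag{3}$$
for $N=V$ and for $N=|\Pi_K\xi|^2$.

Suppose $K$ is not a subspace. Take a uniformly random flag $E_0\supset E_1\supset\cdots$ with $\operatorname{codim}E_j=j$, and let $J=\max\{j:K\cap E_j\ne\{0\}\}$. The conic Crofton formula (see Godland et al., 2022, (2.9)) states that
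$$\mathbb P(J\ge j)=2\,\mathbb P(V\in\{j+1,j+3,\dots\}).$$
Equivalently, $V$ is distributed as $J$ plus an independent fair bit. So (3) also holds for $N=J$.

A *Gaussian cone* is a set $\{z\in\mathbb R^m:g_i\cdot z\ge0\text{ for all }i\}$, defined by one or more independent standard Gaussian vectors. Almost surely, the $g_i$ orthogonal to any non-zero point are linearly independent. A non-zero Gaussian cone therefore has interior points and is not a subspace.

Let $K_m(s)$ be the Gaussian cone defined by the rows of $W_m$ multiplied by the signs $s_i$. It is non-zero exactly when $D(s)\le m$. In that case $m-D(s)$ is the value of $J$ for the coordinate flag. The law of the cone is rotation invariant, so on this event
$$\big(\delta(K_m(s)),\,m-D(s)\big)\ \text{ has the law of }\ \big(\delta(K_m(s)),\,J\big).\tag{4}$$

**Lemma A.1.** Fix $\eta\in(0,1/2)$ and let $m=\lfloor(\frac12+\eta)k\rfloor$. For a Gaussian cone $K\subseteq\mathbb R^m$ with $k-O(1)$ constraints, $\delta(K)/k$ and $|\Pi_K\xi|^2/k$ lie in any fixed neighbourhood of $\eta$, except with probability exponentially small in $k$. Moreover, for an absolute constant $C_0$,
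$$\operatorname{Var}\big(D(s)+\delta(K_m(s))\big)\le C_0\eta k+o(k).$$

*Proof.* By (1), $(m-D)/k$ concentrates exponentially at $\eta$. The first claim follows from (3) and (4). These also give
$$\mathbb E[(m-D-\delta)^2;\,D\le m]\le C_0(1+\mathbb E\delta).$$
The event $D>m$ has exponentially small probability, and $D\le k$. ∎

## B Proof that One More Label has a Quadratic Effect

This appendix and the next use the cavity method, applied to the perceptron by Shcherbina and Tirozzi (2003). Computing covariances from overlaps of partly resampled systems is familiar from the study of disorder chaos (Chatterjee, 2014).

Fix a polyhedral cone $K\subseteq\mathbb R^m$ and independent standard Gaussian vectors $\xi,g$. Put
$$K^+=K\cap\{y:g\cdot y\ge0\},\qquad z=\Pi_K\xi,\qquad z^+=\Pi_{K^+}\xi,\qquad X=g\cdot\hat z.$$
Then $X$ is standard normal and independent of $\xi$. We have
$$g\cdot z^+=\max(g\cdot z,0),\qquad |z-z^+|^2\le|z|^2-|z^+|^2.\tag{5}$$
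The first relation holds because a constraint violated by $z$ must be active at $z^+$. The second is the projection inequality for the point $z^+\in K$.

Let $f(t)=|\Pi_K(\xi+tg)|^2$, the squared distance from $\xi+tg$ to the polar cone $K^\circ$. It is convex, with $f'(t)=2g\cdot\Pi_K(\xi+tg)$. Since $(K^+)^\circ=K^\circ-\mathbb R_+g$, we have $|z^+|^2=\min_{t\ge0}f(t)$. Let $\lambda$ be the smallest minimiser.

**Lemma B.1.**

(a) For $t\ge0$, $\ \mathbb P(\lambda>t)=\mathbb P(z\ne0,\ X<-t|z|)$.

(b) The following hold as $k\to\infty$, uniformly over cones with $m\le k$ and $\delta\ge\eta k/2$. We have $\lambda\sqrt\delta-X_-\to0$ in probability, and $|z|^2-|z^+|^2-X_-^2\to0$ in $L^2$. Also $\mathbb P(\lambda>1)\le Ce^{-ck}$, and each moment of $\sqrt k\min(\lambda,1)$ is bounded.

*Proof.* Write $t=\tan\omega$ and set
$$\xi_\omega=\xi\cos\omega+g\sin\omega,\qquad g_\omega=g\cos\omega-\xi\sin\omega,\qquad z_\omega=\Pi_K\xi_\omega.$$
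The pair $(\xi_\omega,g_\omega)$ has the law of $(\xi,g)$. Homogeneity and $\xi_\omega\cdot z_\omega=|z_\omega|^2$ give
$$\tfrac12f'(t)=g_\omega\cdot z_\omega+t|z_\omega|^2.\tag{6}$$
Since $\lambda>t$ exactly when $f'(t)<0$, this proves (a).

The map $\Pi_K$ is Lipschitz and piecewise linear. Almost everywhere, its derivative is the orthogonal projector onto the span of the face containing the projected point. Denote this projector at $\xi_\omega$ by $P_\omega$. Then, almost everywhere,
$$\frac{d}{d\omega}(g_\omega\cdot z_\omega)=|P_\omega g_\omega|^2-|z_\omega|^2.$$
Given $\xi_\omega$, the first term is $\chi^2_V$. By (3), both terms are within $O(\sqrt k)$ of $\delta$ in $L^2$. Hence $\|g_\omega\cdot z_\omega-g\cdot z\|_{L^2}\le C\omega\sqrt k$.

Taking $t=u/\sqrt\delta$ in (6), we get for each fixed $u\ge0$
$$\frac{f'(u/\sqrt\delta)}{2\sqrt\delta}-(X+u)\to0\quad\text{in probability}.$$
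Because $f'$ is monotone, the convergence is locally uniform in $u$. Thus $\lambda\sqrt\delta-X_-\to0$ in probability, and integration gives the same for $f(0)-f(\lambda)-X_-^2$.

By (a) and (3), $\mathbb P(\lambda>t)\le e^{-t^2\delta/4}+Ce^{-ck}$. This gives the last two claims. Finally, $f(0)-f(\lambda)$ is at most $2\lambda|z||X|$ by convexity, and also at most $|\xi|^2$. Using the first bound when $\lambda\le1$ and the second otherwise, it is bounded in $L^4$. The convergence therefore holds in $L^2$. ∎

For a Gaussian cone with vectors $g_i$, let $\lambda_i$ be the value of $\lambda$ when constraint $i$ is added last. By the polar decomposition, the projection $z$ of $\xi$ onto the whole cone satisfies
$$z=\xi+\sum_i\mu_ig_i,\qquad \mu_i\ge\lambda_i,\qquad \mu_i=\lambda_i\ \text{ if }z\ne0.\tag{7}$$
Here $\mu$ is any minimiser of $|\xi+\sum\mu_ig_i|^2$ over $\mu\ge0$. Indeed, the possible values of $\mu_i$ are the minimisers of the corresponding $f$. If $z\ne0$, then $\mu$ is unique, because it is supported on the linearly independent vectors orthogonal to $z$.

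## C Proof that Critical Dimensions are Jointly Gaussian

Fix $\eta$ and $m$ as in Lemma A.1, and put
$$\phi_\theta(q)=\tfrac12\big(q+\theta\kappa(q)\big),\qquad H_\theta(q)=2\int_0^q\phi_\theta(u)\,du.$$
Since $|\phi_\theta|\le1$ and $|\phi_\theta'|\le1$, for $t\in[0,1]$ the equation
$$(1+2\eta)\,q=t\,\phi_\theta(q)\tag{8}$$
has a unique solution $q_\eta(t)\in(-1,1)$. It is continuously differentiable in $t$.

### C.1 The Overlap of Two Cones Converges

**Lemma C.1.** Let $g_i$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $s,s'$ have entries in $\{-1,0,1\}$, each with $k-O(1)$ non-zero entries, and suppose
$$\tfrac1k\sum|s_is_i'|\to t,\qquad \tfrac1k\sum s_is_i'\to t\theta,\qquad\theta\in[-1,1].$$
Let $z,z'$ be the projections of further independent standard Gaussian vectors $\xi,\xi'$ onto the cones with constraints $s_ig_i\cdot y\ge0$ and $s_i'g_i\cdot y\ge0$. Then $Q=\hat z\cdot\hat z'\to q_\eta(t)$ in probability.

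*Proof.* By (7) and Lemmas A.1 and B.1, outside an event of exponentially small probability,
$$z\cdot z'=\xi\cdot z'+\sum_{i:\,s_i\ne0}T_i,\qquad T_i=\min(\lambda_i,1)\,s_ig_i\cdot z'.\tag{9}$$
All terms have polynomially bounded second moments, so that event is negligible in expectations. We also have $\mathbb E|\xi\cdot z'|=O(\sqrt k)$, and $z\cdot z'/k-\eta Q\to0$ in $L^1$.

Let $z_{(i)},z'_{(i)}$ be the projections with constraint $i$ deleted from both cones, and let $Q_i=\hat z_{(i)}\cdot\hat z'_{(i)}$. Given everything except $g_i$, the variables
$$X=s_ig_i\cdot\hat z_{(i)},\qquad X'=s_ig_i\cdot\hat z'_{(i)}$$
are standard normal with correlation $Q_i$. Put $\sigma=s_is_i'$. By (5),
$$s_ig_i\cdot z'=|z'_{(i)}|\,\psi_\sigma(X'),\qquad \psi_0(x)=x,\quad \psi_{\pm1}(x)=\tfrac12(x\pm|x|).$$
Lemmas A.1 and B.1 show that $T_i$ is bounded in $L^2$ and that $T_i-X_-\psi_\sigma(X')\to0$ in $L^1$. With (5), they also give $Q-Q_i\to0$ in probability. Both limits are uniform in $i$.

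At correlation $q$, the mean of $X_-\psi_\sigma(X')$ is $-q/2$ for $\sigma=0$, and $(\sigma\kappa(q)-q)/4$ for $\sigma=\pm1$. Multiply (9) by $F(Q)/k$, where $F$ is continuous, and replace $F(Q)$ by $F(Q_i)$ in the $i$th term. Integrating over $g_i$ and then returning from $Q_i$ to $Q$ gives
$$\mathbb E\Big[F(Q)\Big(\eta Q+\frac{1-t}2Q-\frac t4\big(\theta\kappa(Q)-Q\big)\Big)\Big]\to0.$$
The inner bracket equals $\frac12\big((1+2\eta)Q-t\phi_\theta(Q)\big)$. Choose $F$ to be this function. It is continuous and its only zero is $q_\eta(t)$, so the claim follows. ∎

### C.2 Full Proof of Theorem 5.1

Permute the labels so that $\frac1k\sum_{i\le tk}s_i^as_i^b\to t\theta_{ab}$ uniformly in $t$, for all $a,b$. A random permutation achieves this with high probability. Let $g_i$ be the rows of $W_m$, let $\mathcal F_i$ be generated by the first $i$ of them, and let $\delta^a=\delta(K_m(s^a))$.

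**Step 1: a martingale approximation.** Let $\delta^a_{(i)}$ and $z^a_{(i)}$ be the statistical dimension and the projection of $\xi$ with row $i$ deleted. Lemmas A.1 and B.1 give
$$\delta^a=\delta^a_{(i)}-\mathbb E_\xi\big(s_i^ag_i\cdot\hat z^a_{(i)}\big)_-^2+\varepsilon_i^a,\qquad \max_i\|\varepsilon^a_i\|_{L^2}\to0.$$
Apply $\mathbb E[\,\cdot\mid\mathcal F_i]-\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$ and sum over $i$. The terms $\delta^a_{(i)}$ vanish, and the error terms become orthogonal. Hence
$$\mathbb E\delta^a-\delta^a=\sum_iN_i^a+o_{L^2}(\sqrt k),\qquad N_i^a=\mathbb E\Big[\big(s_i^ag_i\cdot\hat z^a_{(i)}\big)_-^2-\tfrac12\ \Big|\ \mathcal F_i\Big].$$
The $N_i^a$ are martingale differences with bounded fourth moments.

**Step 2: conditional covariances.** For $\sigma=\pm1$ and standard normals with correlation $q$,
$$\operatorname{Cov}\big(X_-^2,(\sigma X')_-^2\big)=H_\sigma(q).$$
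Indeed, both sides vanish at $q=0$. By Gaussian integration by parts, the derivative of the left side is $4\sigma\,\mathbb E[X_-(\sigma X')_-]=q+\sigma\kappa(q)$.

In the product $N_i^aN_i^b$, use independent copies of $\xi$ and of the rows after $i$ for the two factors. Integrating over $g_i$ gives
$$\mathbb E[N_i^aN_i^b\mid\mathcal F_{i-1}]=\mathbb E\big[H_{s_i^as_i^b}(Q_i)\mid\mathcal F_{i-1}\big],$$
where $Q_i$ is the overlap for two cones that share exactly the first $i-1$ rows.

Put $\theta=\theta_{ab}$. Lemma C.1 applies along every sequence with $i/k$ convergent, so $\max_i\mathbb E|Q_i-q_\eta(i/k)|\to0$. Since $H_\sigma$ is affine in $\sigma$, our ordering of the labels gives, in $L^1$,
$$\frac1k\sum_i\mathbb E[N_i^aN_i^b\mid\mathcal F_{i-1}]\to\int_0^1H_\theta(q_\eta(t))\,dt=H_\theta(q_\eta(1))-(1+2\eta)q_\eta(1)^2.\tag{10}$$
For the equality, differentiate $tH_\theta(q_\eta(t))-(1+2\eta)q_\eta(t)^2$ and use (8). By the martingale central limit theorem, $(\mathbb E\delta^a-\delta^a)_{a\le n}/\sqrt k$ has a centered Gaussian limit with covariances (10).

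**Step 3: letting $\eta\to0$.** Every limit point of $q_\eta(1)$ solves $q=\theta\kappa(q)$, so $q_\eta(1)$ tends to the unique solution $q$. Using $q^2=\theta q\kappa(q)$, the covariance tends to
$$H_\theta(q)-q^2=\frac\theta2\int_0^q\big(\kappa(u)-u\kappa'(u)\big)du=\frac\theta\pi\int_0^q\sqrt{1-u^2}\,du=\frac{\Gamma(\theta)}4.$$
By Lemma A.1, the squared $L^2$ distance between $(D(s^a)-\mathbb ED(s^a))/\sqrt k$ and $(\mathbb E\delta^a-\delta^a)/\sqrt k$ is at most $C_0\eta+o(1)$. Let $k\to\infty$ and then $\eta\to0$. Since $\mathbb ED(s^a)=(k+1)/2$, the theorem follows. ∎

## D Proof that the Fraction has a Random Limit

### D.1 Nearby Label Combinations have Nearby Critical Dimensions

**Lemma D.1.** If $k\ge2$ and $s,s'$ differ in $h$ entries, then $\mathbb E(D(s)-D(s'))^4\le Ch^2$ for an absolute constant $C$.

*Proof.* Let $D=D(s)$. Let $D_{(i)}\le D$ be the critical dimension with label $i$ deleted, and let $K_m\subseteq\mathbb R^m$ be the corresponding cone, now for arbitrary $m\ge1$.

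Put $\nu_j(K)=\mathbb P(J=j)$ for a non-zero Gaussian cone $K$, and $\nu_j(\{0\})=0$. By (3), $\min(\nu_0,\nu_j)\le Ce^{-cj}$: bound $\nu_j$ when $\delta\le j/2$, and $\nu_0$ otherwise.

If $D_{(i)}=m-j$ and $D>m$, the hyperplane of row $i$ meets $K_m$ only at 0. Given $K_m$, this has probability $\nu_0(K_m)$. By rotation invariance,
$$\mathbb P(D-D_{(i)}>j)\le\sum_m\mathbb E[\nu_0(K_m)\nu_j(K_m)]\le Ce^{-cj}\sum_m\mathbb E[\nu_0(K_m)+\nu_j(K_m)].$$
The last sum equals 2, because $\mathbb E\nu_j(K_m)=\mathbb P(D_{(i)}=m-j)$. Hence $\|D-D_{(i)}\|_{L^4}\le C$.

Given the rows where $s$ and $s'$ agree, $D(s)$ and $D(s')$ have the same mean, by symmetry. Reveal the other $h$ rows one at a time. The martingale difference for row $i$ has $L^4$ norm at most $2\|D-D_{(i)}\|_{L^4}$. By Burkholder's inequality, both $D(s)$ and $D(s')$ are within $C\sqrt h$ of their common conditional mean in $L^4$. ∎

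### D.2 Full Proof of Theorem 5.2

Take independent uniform rankings $\pi^1,\dots,\pi^n$. Set
$$Z_k^a(j/k)=\frac{2D(s^{\pi^a,j})-k}{\sqrt k}$$
and interpolate linearly. By Theorem 3.2,
$$\mathbb E\,\rho(W_d)^n=\mathbb P\Big(\min_tZ_k^a(t)\le\frac{2d-k}{\sqrt k}\ \text{ for all }a\le n\Big).\tag{11}$$

Cuts at positions $\lfloor tk\rfloor$ and $\lfloor t'k\rfloor$ of the same ranking have limiting overlap $1-2|t-t'|$. For independent rankings, the overlap tends in probability to $(2t-1)(2t'-1)$. Conditioning on the rankings, Theorem 5.1 gives the finite-dimensional limits. Lemma D.1 and Kolmogorov's criterion give tightness. Thus $(Z^a_k)_{a\le n}$ converges in $C[0,1]^n$ to a Gaussian family $(Z^a)_{a\le n}$.

The kernel prescribed for $U$ is the covariance of $(Z^1-Z^2)/\sqrt2$. The kernel prescribed for $Y$ is the limit as $n\to\infty$ of the covariances of $n^{-1}\sum_aZ^a$. So both are positive semidefinite. Their increment variances are at most those of $Z^1$, which are $O(|t-t'|)$, so continuous versions exist. Comparing covariances, $(Z^a)$ has the law of $(Y+U^a)$, where the $U^a$ are independent copies of $U$.

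The minimum of a continuous Gaussian process with positive variance on a compact interval has no atoms (Ylvisaker, 1968). Hence (11) tends to $\mathbb E\rho_\tau^n$. Moments determine laws on $[0,1]$, which proves convergence. The cases $\tau=\pm\infty$ follow from (11) with $n=1$ and tightness.

It remains to identify the atom. We have $U_0=U_1=0$, and $Y_0=Y_1$ is standard normal. So $Y_0\le\tau$ implies $\rho_\tau=1$. Suppose instead that $Y_0>\tau$, and write
$$U_t=\Gamma(1-|2t-1|)\,U_{1/2}+\tilde U_t.$$
Here $U_{1/2}$ is standard normal and independent of $\tilde U$, which is continuous and vanishes at both ends. Near the ends, $Y+\tilde U>\tau$. Away from the ends, the coefficient of $U_{1/2}$ is bounded below by a positive number. Thus the minimum exceeds $\tau$ for large $U_{1/2}$, and is below $\tau$ for very negative $U_{1/2}$. Hence $0<\rho_\tau<1$. ∎

## E Proof that a Random Walk Gives the Constant

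Write $p=p_{k,d}$, and let $A_j$ be the event that the $j$th cut of $(1,\dots,k)$ is feasible. Then $A_k=A_0$ and $\mathbb E\rho=\mathbb P(\bigcup_{j<k}A_j)$. By symmetry, $\mathbb P(A_i\cap A_j)=p\,a_h$ depends only on the cyclic distance $h\le k/2$ between $i$ and $j$. From (1), for fixed $j$ and large $k$,
$$p\le e^{-ck},\qquad \frac{p_{k,d-j}}{p_{k,d}}\to r^j,\qquad \frac{p_{k,d}}{p_{k-1,d}}\to\frac{1+r}2.\tag{12}$$

### E.1 Distant Cuts are Rarely Feasible Together

**Lemma E.1.** For large $k$ and $1\le h\le k/2$, we have $a_h\le C\sqrt h\,e^{-ch}$.

*Proof.* Let $s$ be uniform in $\{\pm1\}^k$, and form $s'$ by flipping each entry independently with probability $\epsilon\le1/2$. The small-set expansion theorem (O'Donnell, 2014, §9.5) says that both lie in a given set of density $p$ with probability at most $p^{1/(1-\epsilon)}\le p^{1+\epsilon}$.

Apply this to $\mathcal S(W_d)$ with $\epsilon=h/k$, and average over $W_d$. Exactly $h$ entries are flipped with probability at least $c/\sqrt h$. So $a_h\le C\sqrt h\,p^{h/k}$, and (12) finishes the proof. ∎

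This settles the case $\alpha=0$. If $A_0$ and $A_h$ both hold, the segment between their witnesses crosses $w_1^\perp$ while strictly satisfying the last $k-h$ constraints. Thus $p\,a_h\le p_{k-h,d-1}=o(p)$ for fixed $h$. By Lemma E.1, $\sum_{h\ge1}a_h\to0$, and Bonferroni's inequality gives $\mathbb E\rho\sim kp$. From now on $\alpha>0$.

### E.2 A Typical Decision Region is Thin

Let $\mathbb P_k$ be the law of $k$ Gaussian constraints in $\mathbb R^d$, conditioned on their cone $K$ being non-zero. By (4) and (12), $\mathbb P_k(J\ge j)\to r^j$. It follows from (3) that $\delta(K)$ is tight under $\mathbb P_k$.

**Lemma E.2.** Under $\mathbb P_k$, the diameter of the set of unit vectors of $K$ tends to 0 in probability.

*Proof.* Let $z,z'$ be the projections onto $K$ of independent standard Gaussian vectors $\xi,\xi'$. By (7),
$$\sum_i\lambda_i\,g_i\cdot z'\le z\cdot z'-\xi\cdot z'.$$
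The right side is tight, and the summands are non-negative and exchangeable. So each summand tends to 0 in probability. We use this for the last summand $T$ under $\mathbb P_{k+1}$.

Fix $M,\epsilon>0$, a cone $K$ with $\delta(K)\le M$, and a unit vector $u\in K$. With probability at least $1/2$, both $|\Pi_K\xi|$ and $|\Pi_K(-\xi)|$ are at most $2\sqrt M$. Then $|\xi\cdot v|\le2\sqrt M$ for every unit $v\in K$. For $L>2\sqrt M$ and $y=\Pi_K(\xi+Lu)$, it follows that
$$L-2\sqrt M\le|y|=(\xi+Lu)\cdot\hat y\le2\sqrt M+L\,u\cdot\hat y.$$
Choose $L=L(M,\epsilon)$ so large that this forces $|y|\ge1$ and $|\hat y-u|\le\epsilon$. By Cauchy–Schwarz, translating a set of Gaussian measure at least $1/2$ by $Lu$ leaves measure at least $e^{-L^2}/4$. Hence $|z|\ge1$ and $|\hat z-u|\le\epsilon$ with at least this probability.

Now suppose that $K$ contains two unit vectors at distance at least $3\epsilon$. With probability bounded below, $|z|,|z'|\ge1$ and $|\hat z-\hat z'|\ge\epsilon$. So a new Gaussian constraint satisfies $g\cdot z<0$ and $g\cdot z'>1$ with probability at least some $c_1=c_1(M,\epsilon)>0$. On this event, adding the constraint leaves $z'$ unchanged, keeps the cone non-zero, and gives $\lambda>0$.

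By Lemma B.1(a), $\mathbb P(0<\lambda\le t)\le t\sqrt M$. Taking $t=c_1/(2\sqrt M)$ and averaging over $K$, we obtain
$$\frac{c_1}2\,\mathbb P_k(\delta\le M,\ \text{diameter}\ge3\epsilon)\le\mathbb P_{k+1}(T>t)\to0.$$
Tightness of $\delta$ completes the proof. ∎

### E.3 The Sign Pattern has a Local Limit

**Lemma E.3.** Fix $n$. Let $K$ have law $\mathbb P_k$, and let $G$ be an independent $n\times d$ Gaussian matrix. The set of $\sigma\in\{\pm1\}^n$ that equal $\operatorname{sign}(Gz)$ for some $z\in K$ converges in law to
$$\Big\{\sigma:\ \sum_{i\le n}(\sigma_iX_i)_-^2<\zeta\Big\}.$$
Here $X$ is standard Gaussian in $\mathbb R^n$, and $\zeta$ is an independent exponential variable with rate $\beta=(r^{-2}-1)/2$.

*Proof.* Choose a unit vector $u\in K$, and let $\Omega=\{y\perp u:u+y\in K\}$. By Lemma E.2, with high probability $K$ is the cone over $u+\Omega$, and $R=\sup_{y\in\Omega}|y|$ tends to 0 in probability. Let $\ell=\mathbb E_g\sup_{y\in\Omega}g\cdot y$ be the Gaussian width of $\Omega$. It is tight, since $\ell^2\le(1+R^2)\delta(K)$. Pass to a subsequence on which $\ell$ converges in law to some $\ell_\infty$.

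We argue as in Milman's proof of Dvoretzky's theorem. Given $K$, the support function of $G\Omega$ at any unit vector has mean $\ell$. Its variance is at most $R^2$, by the Gaussian Poincaré inequality. Pointwise convergence of support functions in $\mathbb R^n$ implies Hausdorff convergence. Also, $X=Gu$ is standard Gaussian and independent of $K$. Therefore $G(u+\Omega)$ converges in law to the ball with center $X$ and independent radius $\ell_\infty$.

The cone over $u+\Omega$ meets $\ker G$ non-trivially exactly when $0\in G(u+\Omega)$. Since $\mathbb P(|X|=\ell_\infty)=0$, we obtain for every $n$
$$\mathbb P(\chi_n^2<\ell_\infty^2)=\lim\frac{p_{k,d-n}}{p_{k,d}}=r^n.$$
For even $n$, these are the tail probabilities of a Poisson variable with random mean $\ell_\infty^2/2$. They determine its generating function, and hence the law of $\ell_\infty^2$. The variable $\zeta$ satisfies the same equations, since $\mathbb E e^{-\beta\chi_n^2}=r^n$. So $\ell_\infty^2$ has the law of $\zeta$ along every such subsequence.

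Finally, the squared distance from $X$ to the orthant $\sigma$ is $\sum(\sigma_iX_i)_-^2$, and it equals $\zeta$ with probability zero. ∎

### E.4 Full Proof of Theorem 5.3

We use blocks, as in the double sum method of Pickands (1969). Fix $n$. The cuts $0,\dots,n$ agree on the last $k-n$ labels. Let $\sigma^j$ be the restriction of cut $j$ to the first $n$ labels, and put $e_j=\sum_i(\sigma_i^jX_i)_-^2$. Apply Lemma E.3 to the cone of the $k-n$ common constraints. Its witnesses can be taken in the interior of this cone, so
$$\frac{\mathbb P(A_0\cup\dots\cup A_n)}{p_{k-n,d}}\to\mathbb E\,e^{-\beta\min_je_j}=\sum_{j=0}^n\mathbb E\big[e^{-\beta e_j};\ e_i>e_j\text{ for all }i\ne j\big].$$

In the $j$th term, use $e^{-\beta e_j}$ as a density. Its normalising constant is $((1+r)/2)^n$, which is the limit of $p/p_{k-n,d}$ by (12). Under the new law, the variables $x_i=\sigma^j_iX_i$ are independent. With probability $1-\alpha$, $x_i$ is positive and its square is $\chi_1^2$. With probability $\alpha$, it is negative and its square is $r^2\chi_1^2$.

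Flipping entry $i$ changes the sum by $x_i|x_i|$. So the differences $e_i-e_j$ to the left and to the right of $j$ form two independent copies of $\Lambda$. With $b_j=\mathbb P(\Lambda_1,\dots,\Lambda_j>0)$ and $b_0=1$, we conclude that
$$\frac{\mathbb P(A_0\cup\dots\cup A_n)}{p}\to\sum_{j=0}^nb_jb_{n-j}.$$

Divide $0,\dots,k-1$ into $\lfloor k/(n+1)\rfloor$ consecutive blocks of length $n+1$. By symmetry, each block contains a feasible cut with the same probability. The leftover indices contribute at most $np$. At most $hk/(n+1)$ pairs at cyclic distance $h$ lie in different blocks, and $\sum_hh\,a_h\le C$ by Lemma E.1. Bonferroni's inequalities give
$$\limsup_{k\to\infty}\Big|\frac{\mathbb E\rho}{kp}-\frac1{n+1}\sum_{j=0}^nb_jb_{n-j}\Big|\le\frac C{n+1}.$$
Since $b_j$ decreases to $\sqrt{\gamma(\alpha)}$, the average tends to $\gamma(\alpha)$ as $n\to\infty$. This limit is positive because $\Lambda$ has positive drift. ∎
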